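\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bth}{\boldsymbol{\theta}}

\title{Deep-layer limit of the learning problem of the basic
forward-backward-splitting induced network: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
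\maketitle

\begin{abstract}
Unrolling the forward-backward-splitting (FBS) algorithm produces a neural
network whose deep-layer limit is a differential inclusion. Lin and Wu proved
that the training objectives of this network converge to the objective of the
limit system along every uniformly bounded, $L^p$-convergent sequence of
parameters. Their proof rests on a separate paper about the forward systems.
In this paper, we give a short proof that includes the required forward theory.
The interpolated network state satisfies the subgradient inequality of the
limit system up to an explicit error. This inequality yields existence and
uniqueness of the limit state, an error bound, and the convergence theorem.
The regularizer may be any finite convex function. The $\Gamma$-convergence
and the convergence of minimizers follow, the latter without the invariance
condition previously placed on the admissible set.
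\end{abstract}

\section{Introduction}

In this paper, we revisit the main theorem of Lin and Wu
\cite[Thm.~3.7]{LW2} on the basic FBS-network, which is obtained from the FBS
algorithm by letting each layer learn its own matrix, step size and
regularization weight. The theorem says that the objective functional of the
$N$-layer learning problem converges, as $N\to\infty$, to that of a control
problem for a differential inclusion. Our aim is to prove it briefly and from
first principles.

Deep-layer limits of learning problems were studied for residual networks by
Thorpe and van Gennip \cite{TvG}, using $\Gamma$-convergence. There the limit
system is an ordinary differential equation with a vector field that is
Lipschitz in the state. For the FBS-network, the limit system is multivalued,
its coefficients are only measurable in time, and the coefficient of the
multivalued term may vanish. The difficulty therefore lies in the convergence
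of the states. In \cite{LW2}, this convergence, the well-posedness of the limit
system and the properties of the averaging operator are imported from
\cite[Cor.~3.9, Thm.~3.2, Prop.~3.7]{LW1}. (We know these three results through
their use in \cite{LW2} and have not consulted their proofs.) We assume no
result of either paper.

Our method comes from the numerical analysis of evolution equations. The closest
earlier work is that of Nochetto, Savar\'e and Verdi \cite{NSV}, who estimate
the error of the backward Euler method by showing that the piecewise linear
interpolant satisfies a perturbed evolution variational inequality. Comparing
two such inequalities in order to construct the flow is the method of
\cite[Ch.~4]{AGS}. It was extended to splitting schemes in \cite{CM}, and to
energies that are absolutely continuous in time in \cite{FV}. Identifying a
solution by an integrated inequality goes back to B\'enilan's integral
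solutions; see \cite[Ch.~III]{B73}. For a fixed monotone operator with a
Lipschitz perturbation, the order $1/2$ is proved in \cite{BS}. For FBS
iterations with fixed operators, convergence to the flow is derived in
\cite{CP} from a Kobayashi-type inequality. These ideas are not ours. What we
observe is that, for the FBS-network, the variational inequality needs no time
regularity of the parameters and takes only a few lines to prove. This gives
the following.
\begin{itemize}
\item We derive the required forward theory, with an explicit error bound, from
one inequality (Lemma~\ref{lem-network}). The argument needs no Gronwall lemma,
extraction of subsequences, weak convergence or measurable selection.
\item We prove \cite[Thm.~3.7]{LW2} in full (Theorem~\ref{thm-main}), without
the two conditions imposed there on the subdifferential of the regularizer.
\item We deduce the $\Gamma$-convergence, and we obtain the existence and the
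convergence of minimizers \cite[Thms.~3.5 and 3.13]{LW2} together, by one short
argument.
\end{itemize}

Section~\ref{sec-setting} sets up the two learning problems.
Section~\ref{sec-convergence} treats first the states, then the objective
functionals, and then the minimizers. Section~\ref{sec-conclusion} is a brief
summary. The textbook facts that we quote are stated in the appendix.

\section{The basic FBS-network, its deep-layer limit system and their learning
problems}\label{sec-setting}

Fix $T>0$, an observation $b\in\R^m$, an initial state $x^0\in\R^n$, a label
$y\in\R^n$, weights $\beta_1,\beta_2,\beta_3\ge0$ and an exponent
$p\in[1,\infty)$. Throughout the paper we assume that
\begin{itemize}
\item[(H1)] the regularizer $\cR:\R^n\to\R$ is convex;
\item[(H2)] the loss $\cL:\R^n\times\R^n\to[0,\infty)$ and the function
$\psi:\R\to[0,\infty)$ are continuous.
\end{itemize}
The assumptions (A1)--(A5) of \cite{LW2} consist of these and three more:
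$0\in\partial\cR(0)$, a growth bound on $\partial\cR$, and the local Lipschitz
continuity of $\psi$.

\subsection{The forward systems}

We write $|\cdot|$ for the Euclidean norm. The parameters of one layer form a
point $\theta=(A,\alpha,\lambda)$ of $X:=\R^{m\times n}\times\R\times\R$, with
norm $\|\theta\|:=\|A\|_2+|\alpha|+|\lambda|$. As in \cite{LW2}, $\alpha$ and
$\lambda$ are nonnegative, so we set
\[
\Theta:=\{\theta\in X:\alpha\ge0,\ \lambda\ge0\},\qquad
\Theta_K:=\{\theta\in\Theta:\|\theta\|\le K\}.
\]
A \emph{control} is a bounded measurable function
$\bth=(\boldsymbol A,\boldsymbol\alpha,\boldsymbol\lambda):[0,T]\to\Theta$,
and functions that agree a.e.\ are identified. For $\theta\in\Theta$, the
functions
\[
f(\theta,x):=\tfrac{\alpha}{2}|Ax-b|^2,\qquad
g(\theta,x):=\alpha\lambda\cR(x),\qquad E:=f+g
\]
are convex in $x$. Gradients and subdifferentials always refer to $x$. By
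Theorem~\ref{thm-convex},
\[
\nabla f(\theta,x)=\alpha A^\top(Ax-b),\qquad
\partial g(\theta,x)=\alpha\lambda\,\partial\cR(x),\qquad
\partial E=\nabla f+\partial g,
\]
also when $\alpha\lambda=0$. Let $h_N:=T/N$. The basic FBS-network with
parameters $\theta^{N,:}=(\theta^{N,k})_{k=0}^{N-1}\in\Theta^N$ is
\begin{equation}\label{eq-network}
0\in\frac{x^{N,k+1}-x^{N,k}}{h_N}+\nabla f(\theta^{N,k},x^{N,k})
+\partial g(\theta^{N,k},x^{N,k+1}),\quad 0\le k<N,\qquad x^{N,0}=x^0,
\end{equation}
and its deep-layer limit system with control $\bth$ is
\begin{equation}\label{eq-limit}
0\in\dot\bx(t)+\partial E(\bth(t),\bx(t))\quad\text{for a.e. }t\in[0,T],
\qquad \bx(0)=x^0 .
\end{equation}
Solutions of \eqref{eq-limit} are required to be absolutely continuous. Each
step of \eqref{eq-network} has exactly one solution, namely the minimizer of
the strongly convex function
\[
z\mapsto\tfrac12\big|z-x^{N,k}+h_N\nabla f(\theta^{N,k},x^{N,k})\big|^2
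+h_Ng(\theta^{N,k},z).
\]
We denote by $\bx^N:[0,T]\to\R^n$ the piecewise linear interpolant with
$\bx^N(kh_N)=x^{N,k}$.

\subsection{The learning problems and further notation}

The extension $\cI_N\theta^{N,:}$ is the step function equal to $\theta^{N,k}$
on $[kh_N,(k+1)h_N)$. The projection $\cP_N\bth\in X^N$ lists the averages of
$\bth$ over these intervals. Since $\Theta_K$ is closed and convex,
$\cP_N\bth\in\Theta_K^N$ whenever $\bth$ takes values in $\Theta_K$. The
parameter regularization
\[
\cH(\bth):=\beta_1\psi\big(\tfrac1T\|\boldsymbol A\|_{L^p}^p\big)
+\beta_2\psi\big(\tfrac1T\|\boldsymbol\alpha\|_{L^p}^p\big)
+\beta_3\psi\big(\tfrac1T\|\boldsymbol\lambda\|_{L^p}^p\big)
\]
is continuous on $L^p:=L^p([0,T];X)$. The objective functionals are
\begin{equation}\label{eq-objectives}
\cJ_N(\theta^{N,:}):=\cL(\bx^N(T);y)+\cH(\cI_N\theta^{N,:}),\qquad
\cJ(\bth):=\cL(\bx(T);y)+\cH(\bth),
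\end{equation}
where $\bx$ is the solution of \eqref{eq-limit} provided by
Theorem~\ref{thm-states} below. They are the functionals of \cite{LW2}, because
$\frac1T\|\cI_NA^{N,:}\|_{L^p}^p=\frac1N\sum_k\|A^{N,k}\|_2^p$, and likewise for
$\alpha$ and $\lambda$. Given an admissible set $\sD$ of controls, the learning
problems are
\[
(\mathfrak Q_N)\quad\text{minimize $\cJ_N$ over $\cP_N\sD$},\qquad\qquad
(\mathfrak Q)\quad\text{minimize $\cJ$ over $\sD$}.
\]
We will use the following standard property of averaging.

\begin{lemma}\label{lem-average}
If $\bth^{(N)}\to\bth$ in $L^p$, then $\cI_N\cP_N\bth^{(N)}\to\bth$ in $L^p$.
\end{lemma}

\begin{proof}
By Jensen's inequality, the linear map $\cI_N\cP_N$ has norm at most $1$ on
$L^p$. Hence, for every continuous $V:[0,T]\to X$,
\[
\|\cI_N\cP_N\bth^{(N)}-\bth\|_{L^p}\le
\|\bth^{(N)}-V\|_{L^p}+\|\cI_N\cP_NV-V\|_{L^p}+\|V-\bth\|_{L^p}.
\]
As $V$ is uniformly continuous, the right side tends to $2\|V-\bth\|_{L^p}$.
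This can be made arbitrarily small, since continuous functions are dense in
$L^p$.
\end{proof}

\section{Convergence properties of the states and of the learning problems}
\label{sec-convergence}

\subsection{Existence of the limit state and convergence of the network states}

By the definition of a subgradient, the inclusion in \eqref{eq-limit} is the
case $C=\R^n$, $\varepsilon=0$ of the following condition: for a.e.\
$t\in[0,T]$,
\begin{equation}\label{eq-vi}
\langle\dot\bx(t),\bx(t)-z\rangle\le
E(\bth(t),z)-E(\bth(t),\bx(t))+\varepsilon(t)\qquad\text{for all }z\in C.
\end{equation}
We need two lemmas. The first says that two curves satisfying \eqref{eq-vi}
with small errors are close, and the second that $\bx^N$ is such a curve.

\begin{lemma}[Comparison]\label{lem-compare}
Let $C\subseteq\R^n$, and let $\bx_1,\bx_2:[0,T]\to C$ be absolutely continuous
with $\bx_1(0)=\bx_2(0)$. If they satisfy \eqref{eq-vi} with the same control
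and with integrable errors $\varepsilon_1,\varepsilon_2\ge0$, then
\[
\max_{[0,T]}|\bx_1-\bx_2|^2\le2\int_0^T(\varepsilon_1+\varepsilon_2)\,dt.
\]
\end{lemma}

\begin{proof}
Take $z=\bx_2(t)$ in the inequality for $\bx_1$, take $z=\bx_1(t)$ in the one
for $\bx_2$, and add. The values of $E$ cancel, leaving
$\frac12\frac{d}{dt}|\bx_1-\bx_2|^2\le\varepsilon_1+\varepsilon_2$ a.e.
Now integrate.
\end{proof}

Fix $K>0$ and $\xi_0\in\partial\cR(0)$, and put
\[
r:=|x^0|+TK^2(|b|+|\xi_0|),\qquad B:=\{z\in\R^n:|z|<r+1\}.
\]
The function $f$ is a polynomial, and $\cR$ is Lipschitz on $B$ by
Theorem~\ref{thm-convex}. So there is a constant $L$ such that, for $\varphi=f$
and for $\varphi=g$,
\begin{equation}\label{eq-lip}
|\varphi(\theta,x)-\varphi(\theta',x')|\le L\big(\|\theta-\theta'\|+|x-x'|\big),
\qquad\theta,\theta'\in\Theta_K,\quad x,x'\in B.
\end{equation}
Since $B$ is open, the subgradients of $f(\theta,\cdot)$ and $g(\theta,\cdot)$
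at points of $B$ have norm at most $L$ for all $\theta\in\Theta_K$.

\begin{lemma}[Subgradient inequality for the network]\label{lem-network}
Let $h_NK^3\le2$ and $\theta^{N,:}\in\Theta_K^N$. Then $|\bx^N|\le r$, and
$\bx^N$ is $2L$-Lipschitz. For every control $\bth$ with values in $\Theta_K$,
the curve $\bx^N$ satisfies \eqref{eq-vi} with $C=B$ and the error
\[
\varepsilon_N(t):=4L^2h_N+4L\,\|(\cI_N\theta^{N,:})(t)-\bth(t)\|.
\]
\end{lemma}

\begin{proof}
Write $h$, $x^k$ and $\theta^k=(A,\alpha,\lambda)$ for $h_N$, $x^{N,k}$ and
$\theta^{N,k}$. The $k$-th layer reads
\[
x^{k+1}=x^k-h(u+w),\qquad u=\nabla f(\theta^k,x^k),\qquad
w\in\partial g(\theta^k,x^{k+1}).
\]

\textbf{Step 1: the bounds.} Since $\alpha\lambda\xi_0\in\partial g(\theta^k,0)$,
monotonicity of the subdifferential gives
$\langle w-\alpha\lambda\xi_0,x^{k+1}\rangle\ge0$. The symmetric matrix
$I-h\alpha A^\top A$ has its eigenvalues in $[-1,1]$, because $hK^3\le2$.
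Therefore
\begin{align*}
|x^{k+1}|\le|x^{k+1}+h(w-\alpha\lambda\xi_0)|
&=|(I-h\alpha A^\top A)x^k+h\alpha A^\top b-h\alpha\lambda\xi_0|\\
&\le|x^k|+hK^2(|b|+|\xi_0|).
\end{align*}
Summing over the layers gives $|x^k|\le r$ for all $k\le N$, so $|\bx^N|\le r$.
It follows that $|u|,|w|\le L$, and so $\bx^N$ is $2L$-Lipschitz.

\textbf{Step 2: the inequality.} Let $kh<t<(k+1)h$, $x:=\bx^N(t)$ and $z\in B$.
The subgradient inequality at $x^k$ and \eqref{eq-lip} give
\[
\langle u,z-x\rangle\le f(\theta^k,z)-f(\theta^k,x^k)+\langle u,x^k-x\rangle
\le f(\theta^k,z)-f(\theta^k,x)+2L|x-x^k|.
\]
In the same way, the subgradient inequality at $x^{k+1}$ gives
\[
\langle w,z-x\rangle\le g(\theta^k,z)-g(\theta^k,x)+2L|x-x^{k+1}|.
\]
We have $u+w=-\dot\bx^N(t)$ and $|x-x^k|+|x-x^{k+1}|=|x^{k+1}-x^k|\le2Lh$.
Adding the two inequalities thus yields
\[
\langle\dot\bx^N(t),x-z\rangle\le E(\theta^k,z)-E(\theta^k,x)+4L^2h.
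\]
By \eqref{eq-lip}, replacing $\theta^k$ with $\bth(t)$ changes each of the two
values of $E$ by at most $2L\|\theta^k-\bth(t)\|$. This proves the claim.
\end{proof}

Step 2 uses the familiar fact that a subgradient at one point is an approximate
subgradient at nearby points, known as the transportation formula
\cite[Ch.~XI]{HUL}. We now combine the two lemmas.

\begin{theorem}[Well-posedness and error bound]\label{thm-states}
For every control $\bth$ with values in $\Theta_K$, the system \eqref{eq-limit}
has exactly one solution $\bx$. Moreover, if $h_NK^3\le2$ and
$\theta^{N,:}\in\Theta_K^N$, then
\begin{equation}\label{eq-error}
\max_{[0,T]}|\bx^N-\bx|^2\le8L^2Th_N+8L\,\|\cI_N\theta^{N,:}-\bth\|_{L^1}.
\end{equation}
\end{theorem}

\begin{proof}
Uniqueness is Lemma~\ref{lem-compare} with $C=\R^n$ and zero errors.

For existence, consider the networks with parameters $\cP_N\bth$, for large $N$.
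Their errors satisfy $\int_0^T\varepsilon_N\,dt\to0$ by Lemma~\ref{lem-average}.
By Lemmas~\ref{lem-compare} and~\ref{lem-network}, the curves $\bx^N$ therefore
form a Cauchy sequence in the uniform norm. The limit $\bx$ is $2L$-Lipschitz,
with $|\bx|\le r$ and $\bx(0)=x^0$. Fix $z\in B$, integrate the inequality
\eqref{eq-vi} for $\bx^N$ over $[s,t]$, and let $N\to\infty$ using
\eqref{eq-lip}. We get
\[
\tfrac12|\bx(t)-z|^2-\tfrac12|\bx(s)-z|^2\le
\int_s^t\big[E(\bth(\tau),z)-E(\bth(\tau),\bx(\tau))\big]\,d\tau,
\qquad0\le s<t\le T.
\]
Divide by $t-s$ and let $s\uparrow t$. By Lebesgue's differentiation theorem,
for a.e.\ $t$,
\[
\langle\dot\bx(t),\bx(t)-z\rangle\le E(\bth(t),z)-E(\bth(t),\bx(t)).
\]
One null set of times serves for all rational $z\in B$, and then for all
$z\in B$ by continuity. Outside this set, the point $\bx(t)\in B$ is a local,
hence global, minimizer of the convex function
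$z\mapsto E(\bth(t),z)+\langle\dot\bx(t),z\rangle$. This is \eqref{eq-limit}.

Finally, let $\theta^{N,:}\in\Theta_K^N$ be arbitrary. Lemma~\ref{lem-compare},
applied with $C=B$ to $\bx^N$ (error $\varepsilon_N$) and $\bx$ (error $0$),
gives \eqref{eq-error}.
\end{proof}

\subsection{Convergence of the objective functionals and of the minimizers}

We can now prove the main theorem, which is \cite[Thm.~3.7]{LW2} under the
weaker assumptions (H1) and (H2). The final passage from states to objective
functionals is the same as in \cite{LW2}.

\begin{theorem}[Convergence of the objective functionals]\label{thm-main}
Let $\sF$ be a set of controls that is bounded in $L^\infty([0,T];X)$. If
$\bth^{(N)},\bth\in\sF$ and $\bth^{(N)}\to\bth$ in $L^p$, then
\[
\lim_{N\to\infty}(\cJ_N\circ\cP_N)(\bth^{(N)})=\cJ(\bth).
\]
\end{theorem}

\begin{proof}
Choose $K$ such that all controls in $\sF$ take values in $\Theta_K$, and put
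$\theta^{N,:}:=\cP_N\bth^{(N)}\in\Theta_K^N$. By Lemma~\ref{lem-average},
$\cI_N\theta^{N,:}\to\bth$ in $L^p$, and hence in $L^1$. Then \eqref{eq-error}
gives $\bx^N(T)\to\bx(T)$. Since $\cL$ and $\cH$ are continuous, the claim
follows from \eqref{eq-objectives}.
\end{proof}

\begin{remark}
For a finite training set, the objective is the average of the single-sample
objectives, so the theorem applies term by term. If $\bth$ has bounded
variation, then $\|\cI_N\cP_N\bth-\bth\|_{L^1}\le h_N\operatorname{Var}(\bth)$,
and \eqref{eq-error} gives the rate $O(N^{-1/2})$ for the states of the
networks with parameters $\cP_N\bth$.
\end{remark}

Next we recover \cite[Cor.~3.9]{LW2}.

\begin{corollary}[$\Gamma$-convergence]\label{cor-gamma}
Suppose in addition that $\sF$ is closed in $L^p$. Let $F_N$ and $F$ equal
$\cJ_N\circ\cP_N$ and $\cJ$ on $\sF$, respectively, and $+\infty$ on
$L^p\setminus\sF$. Then $F_N$ $\Gamma$-converges to $F$ on $L^p$.
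\end{corollary}

\begin{proof}
We check Definition~\ref{def-gamma}. Constant sequences satisfy (b), by
Theorem~\ref{thm-main} on $\sF$ and trivially elsewhere. For (a), let
$\bth^{(N)}\to\bth$. If $\bth\notin\sF$, then $F_N(\bth^{(N)})=+\infty$ for
large $N$, since $\sF$ is closed. If $\bth\in\sF$, replace each
$\bth^{(N)}\notin\sF$ with $\bth$. This does not increase $F_N(\bth^{(N)})$,
and the new values tend to $F(\bth)$ by Theorem~\ref{thm-main}.
\end{proof}

The last result contains \cite[Thms.~3.5 and 3.13]{LW2}. The second of these
also assumes $\cI_N\cP_N\sD\subseteq\sD$ for all $N$, which we do not need.

\begin{theorem}[Existence and convergence of minimizers]\label{thm-min}
Let $\sD$ be a nonempty set of controls that is bounded in $L^\infty$, closed
in $L^p$, and equicontinuous in the sense of \eqref{eq-equi}. Then
$(\mathfrak Q)$ has a solution. Moreover, let $\theta^{N,:}\in\cP_N\sD$ be
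solutions of $(\mathfrak Q_N)$, or more generally let them satisfy
\begin{equation}\label{eq-almost}
\cJ_N(\theta^{N,:})\le\inf_{\cP_N\sD}\cJ_N+\delta_N,\qquad\delta_N\to0.
\end{equation}
Then every subsequence of $(\cI_N\theta^{N,:})$ has a further subsequence that
converges in $L^p$ to a solution of $(\mathfrak Q)$.
\end{theorem}

\begin{proof}
Since $\cJ_N\ge0$, sequences satisfying \eqref{eq-almost} with $\delta_N=1/N$
exist. So it suffices to prove the last assertion. Write
$\theta^{N,:}=\cP_N\bth^{(N)}$ with $\bth^{(N)}\in\sD$. The set $\sD$ is
compact in $L^p$ by Theorem~\ref{thm-krf}, so any subsequence has a further
subsequence $\bth^{(N_i)}\to\bth^*\in\sD$. Apply Lemma~\ref{lem-average} and
Theorem~\ref{thm-main} to the sequence that equals $\bth^{(N_i)}$ at the
indices $N_i$ and $\bth^*$ at all others. We obtain
$\cI_{N_i}\theta^{N_i,:}\to\bth^*$ in $L^p$ and, for every $\bth\in\sD$,
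\[
\cJ(\bth^*)=\lim_{i\to\infty}\cJ_{N_i}(\theta^{N_i,:})
\le\lim_{i\to\infty}\big(\cJ_{N_i}(\cP_{N_i}\bth)+\delta_{N_i}\big)=\cJ(\bth).
\]
The last equality is Theorem~\ref{thm-main} for a constant sequence.
\end{proof}

\section{Conclusion}\label{sec-conclusion}

We derived the deep-layer limit of the learning problem of the basic
FBS-network from one approximate subgradient inequality. Two features keep the
proof short. First, the data term is kept inside the convex energy instead of
being treated as a Lipschitz perturbation, so the energy cancels when two
curves are compared. Second, the inequality involves values of $\cR$ but no
subgradients, so its integrated form passes to uniform limits, and the times at
which $\boldsymbol\alpha\boldsymbol\lambda$ vanishes need no separate treatment.

\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli, G.~Savar\'e, \emph{Gradient Flows in
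Metric Spaces and in the Space of Probability Measures}, Birkh\"auser, 2005.

\bibitem{BS} J.~Bastien, M.~Schatzman, Numerical precision for differential
inclusions with uniqueness, ESAIM: M2AN 36 (2002) 427--460.

\bibitem{B73} H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes
de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{B11} H.~Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial
Differential Equations}, Springer, 2011.

\bibitem{CM} P.~Cl\'ement, J.~Maas, A Trotter product formula for gradient
flows in metric spaces, J. Evol. Equ. 11 (2011) 405--427.

\bibitem{CP} A.~Contreras, J.~Peypouquet, Forward-backward approximation of
evolution equations in finite and infinite horizon, arXiv:1912.06225 (2019).

\bibitem{FV} L.~C.~F. Ferreira, J.~C. Valencia-Guevara, Gradient flows of
time-dependent functionals in metric spaces and applications for PDEs,
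arXiv:1509.04161 (2015).

\bibitem{HUL} J.-B. Hiriart-Urruty, C.~Lemar\'echal, \emph{Convex Analysis and
Minimization Algorithms II}, Springer, 1993.

\bibitem{LW1} X.~Lin, C.~Wu, Deep-layer limit and stability analysis of the
basic forward-backward-splitting induced network (I): feed-forward systems,
IMA J. Numer. Anal. (2025).

\bibitem{LW2} X.~Lin, C.~Wu, Deep-layer limit and stability analysis of the
basic forward-backward-splitting induced network (II): learning problems,
arXiv:2605.27133 (2026).

\bibitem{NSV} R.~H. Nochetto, G.~Savar\'e, C.~Verdi, A posteriori error
estimates for variable time-step discretizations of nonlinear evolution
equations, Comm. Pure Appl. Math. 53 (2000) 525--589.

\bibitem{Roc} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University
Press, 1970.

\bibitem{TvG} M.~Thorpe, Y.~van Gennip, Deep limits of residual neural
networks, Res. Math. Sci. 10 (2023); arXiv:1810.11741.

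\end{thebibliography}

\appendix
\section{Background on convexity and convergence}

Apart from basic Lebesgue theory, the proof of Theorem~\ref{thm-main} quotes
only the first statement below.

\begin{theorem}[Finite convex functions
{\cite[Thms.~10.4, 23.4, 23.8, 25.1]{Roc}}]\label{thm-convex}
A convex function $\varphi:\R^n\to\R$ is Lipschitz on bounded sets, and
$\partial\varphi(x)\ne\emptyset$ for every $x$. If $\chi:\R^n\to\R$ is convex
and differentiable, then
$\partial(\chi+\varphi)(x)=\nabla\chi(x)+\partial\varphi(x)$.
\end{theorem}

\begin{theorem}[Kolmogorov--Riesz--Fr\'echet]\label{thm-krf}
Let $1\le p<\infty$, let $\sD\subset L^p([0,T];X)$ be bounded, and extend its
elements by zero to $\R$. If
\begin{equation}\label{eq-equi}
\lim_{s\to0}\ \sup_{\bth\in\sD}\|\bth(\cdot+s)-\bth\|_{L^p(\R;X)}=0,
\end{equation}
then $\sD$ has compact closure in $L^p([0,T];X)$.
\end{theorem}

This is \cite[Thm.~4.26]{B11}, applied to each of the finitely many coordinates
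of $X$.

\begin{definition}[$\Gamma$-convergence]\label{def-gamma}
Functions $F_N$ from a metric space to $(-\infty,+\infty]$
\emph{$\Gamma$-converge} to $F$ if, at every point $v$,
\begin{itemize}
\item[(a)] $F(v)\le\liminf_NF_N(v_N)$ for every sequence $v_N\to v$;
\item[(b)] $F(v)\ge\limsup_NF_N(v_N)$ for some sequence $v_N\to v$.
\end{itemize}
\end{definition}

\end{document}
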